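# Evolving a Vector Space from Few Conditions: How Redundant Must a Generating Set Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Nielsen showed that any generating set evolves a vector space in Valiant's model, provided each generation is evaluated on a sample of conditions that grows like $1/\epsilon^2$. We ask whether extra mutations can replace conditions, and we determine the rate of exchange. Suppose that selection sees $m$ conditions per generation in dimension $n\ge3$, and that the conditions have a bounded density on the unit ball and second moment at least $\mu I$. Put $\theta=\min\{1,m\mu\}$. The smallest generating set that evolves every target under every such distribution has $\Theta(\theta^{-2+2/n})$ elements in fixed dimension, and $\Theta(n/\theta^2)$ elements when $1/\theta$ is polynomial in $n$. Neither quantity depends on $\epsilon$. In particular, for nearly isotropic conditions a single condition per generation is enough, at the price of $\Theta(n^3)$ mutations. Below these thresholds, every generating set admits a distribution under which the organism moves to infinity while fixing only beneficial mutations.

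**keywords**: Evolvability, generating set, genetic redundancy, zonotope, discrepancy.

## 1 Introduction

What is a redundant mutation good for? In the model of Nock and Nielsen (2017), an organism is a vector, and a mutation adds or subtracts a small multiple of an element of a fixed generating set. Those authors read a large generating set as a sign of genetic redundancy. Their analysis, however, draws all its progress from one basis inside the set, and gives the other elements nothing to do.

That analysis assumes that selection is well informed: every generation meets enough conditions to estimate performances accurately. With few conditions, a basis can fail. Take the canonical basis of $\mathbb R^3$, one condition per generation, and three equally likely conditions proportional to
$$(3,-1,-1),\qquad(-1,3,-1),\qquad(-1,-1,3).$$
Suppose the organism exceeds its target in the direction $(1,1,1)$. It then overshoots under each condition. Each time, two of the three beneficial mutations raise a coordinate and only one lowers a coordinate. On average the organism moves along $(1,1,1)$, away from the target.

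The cause is that the average beneficial mutation is not parallel to the sampled gradient. Adding mutations can reduce this distortion, and adding conditions can make it harmless. We ask how much of one resource makes up for a shortage of the other.

> **The result in brief.** We determine, up to constant factors, how many mutations are needed to evolve a vector space from $m$ conditions per generation, both in fixed and in high dimension. With that many well-chosen mutations, the unmodified mutator reaches any accuracy in polynomial time, even for $m=1$. With fewer, it can diverge, whatever the directions and lengths of the mutations.

Section 2 reviews related work and Section 3 fixes the model. Section 4 states the main theorem. Sections 5 and 6 present its positive and negative halves, and Section 7 concludes. An Appendix contains the proofs.

## 2 Related work and comparison

Evolvability is due to L. Valiant (2009). Linear models are evolved by Kanade, Valiant and Vaughan (2010), Feldman (2011), P. Valiant (2014), Angelino and Kanade (2014), and Nock and Nielsen (2017). These works take the sample large enough to resolve the tolerance, so it grows with $1/\epsilon$. We know of no earlier trade-off between the sample size and the size of the mutation set.

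| | Mutations | Conditions per generation | Outcome |
|---|---|---|---|
| Nock and Nielsen | any generating set | grows with $1/\epsilon$ and the initial distance | evolves |
| Theorems 2, 3 | some set of size $Cn^3/m^2$ | any $m\le n$ | evolves, for all diffuse distributions |
| Theorems 4, 5 | any set of size at most $cn^3/m^2$ | any $m\le n$ | diverges, for some diffuse distribution |

*Table 1: The nearly isotropic case $\mu=1/(4n)$. Diffuse distributions are defined in Section 3. Nock and Nielsen do not need that assumption.*

For the canonical basis, the mean step of the mutator is that of sign stochastic gradient descent (Bernstein et al., 2018). For $m=1$ it is that of the sign-sign adaptive filter. Both methods can diverge (Dasgupta and Johnson, 1986; Karimireddy et al., 2019), and the example above is of this known kind. The usual remedies are large batches, error feedback and injected noise (Yu et al., 2026). Our lower bound concerns every finite set of directions, and our remedy changes only that set.

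Three bodies of geometric work enter the proofs.

- Ellipsoids are the only symmetric convex bodies with planar shadow boundaries, by results of Blaschke and Kakutani (1939). Gruber (1997) gave a stability version. We prove the form we need, an estimate on gradients with linear error.
- Approximation of the ball by zonotopes is well understood (Bourgain, Lindenstrauss and Milman, 1989; Siegel, 2023). The exponent that governs evolution is smaller than the Hausdorff exponent found there. It is the exponent of spherical cap discrepancy (Beck, 1984; Matoušek, 1995), which also appears in Siegel's approximation of derivatives.
- Gaussian vectors recover a direction from signs, as in one-bit compressed sensing (Plan and Vershynin, 2013).

Our constructions of good generating sets adapt the last two lines of work, and we claim no new method for them. The contribution is the identification of the threshold $m\mu$ on both sides, together with lower bounds valid for all generating sets.

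## 3 Evolvability model

**Representations —** We use the model of Nock and Nielsen with scalar outputs. A condition is identified with the vector $x\in\mathbb R^n$ of the outputs of the $n$ genes. An organism $f\in\mathbb R^n$ expresses $\langle f,x\rangle$. The target is an unknown $t\in\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm.

**Performances —** Fix a $C^2$ generator $\varphi:\mathbb R\to\mathbb R$ with $1\le\varphi''\le\Gamma$, and let $D_\varphi(a\|b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)$. Then
$$\mathrm{Perf}(f,\mathcal D)=-\mathbb E_{x\sim\mathcal D}\,D_\varphi(\langle f,x\rangle\|\langle t,x\rangle).$$
The square loss has $\Gamma=1$.

**Selection by mutations —** A generating set is a list $\mathcal B=(b_1,\dots,b_N)$ of nonzero vectors spanning $\mathbb R^n$. The mutator has a magnitude $\alpha>0$ and a tolerance $\tau>0$. At each generation it draws $m$ fresh conditions, and on them compares $f$ with the $2N$ mutants $f\pm\alpha b_i$.

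A mutant is *beneficial* if its empirical gain is at least $\tau$, and *neutral* if the gain lies in $(-\tau,\tau)$. The next organism is uniform among the beneficial mutants. If there are none it is uniform among the neutral ones, and failing that among all mutants. Our proofs never invoke the last rule, so they also apply if it is replaced by failure.

**Distributions —** Call $\mathcal D$ *$\rho$-diffuse* if $\Pr[|\langle x,u\rangle|\le s]\le\rho s$ for all unit $u$ and all $s>0$. Every bounded density on the unit ball is diffuse. Let $\mathfrak D(\mu)$ be the class of distributions on the unit ball that are $\rho$-diffuse for some $\rho$ and satisfy $\mathbb E[xx^\top]\succeq\mu I$. Necessarily $\mu\le1/n$. The value of $\rho$ will affect the running time, but neither $m$ nor $N$.

**Definition 1.** The pair $(\mathcal B,m)$ *evolves* $\mathfrak D(\mu)$ if the following holds for every $\mathcal D\in\mathfrak D(\mu)$, every $t$ and every initial organism $f_0$. For each $\epsilon\in(0,1)$ there are $\alpha,\tau,T$ such that
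$$\Pr[\mathrm{Perf}(f_T,\mathcal D)\ge-\epsilon]\ge1-\epsilon,\tag{1}$$
with $\alpha\to0$ and $\tau/\alpha\to0$ as $\epsilon\to0$. We write $N^*(n,m,\mu)$ for the least size of such a $\mathcal B$.

The tuning of Nock and Nielsen, $\alpha=\Theta(\epsilon)$ and $\tau=\Theta(\epsilon^2)$, is of this kind. The definition allows unlimited time and a tuning that depends on the instance, which strengthens the lower bounds. The upper bounds use polynomial time and a tuning that depends only on numerical bounds.

## 4 Evolvability from few conditions

**Theorem 1** (the price of a small sample). *Let $n\ge3$, $m\ge1$, $0<\mu\le1/(4n)$ and $\theta=\min\{1,m\mu\}$.*

*(i) With positive constants depending only on their subscripts,*
$$c_n\,\theta^{-2+2/n}\ \le\ N^*(n,m,\mu)\ \le\ C_{n,\Gamma}\,\theta^{-2+2/n}.$$

*(ii) For every $a>0$, if $\theta\ge n^{-a}$ then*
$$c_a\,\frac n{\theta^2}\ \le\ N^*(n,m,\mu)\ \le\ C\,\Gamma^4\frac n{\theta^2}.$$
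*Here $C$ is absolute, and the upper bound holds for all $\theta$.*

Both halves of the proof concern one map. Put
$$h(y)=\frac1N\sum_i|\langle b_i,y\rangle|,\qquad z(y)=\frac1N\sum_i\operatorname{sign}(\langle b_i,y\rangle)\,b_i,$$
with $\operatorname{sign}(0)=1$. The norm $h$ is the support function of the zonotope $Z=\frac1N\sum_i[-b_i,b_i]$. On the set
$$\Omega=\{y:\langle b_i,y\rangle\ne0\text{ for all }i\}$$
we have $z=\nabla h$, and $z(y)$ is the vertex of $Z$ with normal $y$.

If the sampled gradient of the loss is $y\in\Omega$, and $\alpha$ and $\tau/\alpha$ are small, the mean step is $-\alpha z(y)$. Evolution succeeds when $z$ is within a small multiple of $\theta$ of the corresponding map for a ball. It can fail when some shadow boundary of $Z$ is further than a large multiple of $\theta$ from being flat. The next two sections make these statements precise.

## 5 Round generating sets evolve

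Mutations nearly orthogonal to the gradient may fail to register as beneficial. The following definition allows for this. We write $\beta=\max_i\|b_i\|$.

**Definition 2.** $\mathcal B$ is *$(\Delta,\eta)$-round* if, for every unit $y$, every list $M$ with
$$\{b\in\pm\mathcal B:\langle b,y\rangle>\eta\}\subseteq M\subseteq\{b\in\pm\mathcal B:\langle b,y\rangle>0\}$$
is nonempty and has its mean within distance $\Delta$ of $y$.

**Theorem 2.** *There is a universal polynomial $P$ with the following property. Let $\mathcal B$ be $(\Delta,\eta)$-round with $\Delta\le\theta/(240\Gamma^2)$, and let $\mathcal D\in\mathfrak D(\mu)$ be $\rho$-diffuse. Take*
$$\alpha\le1/P(m,\Gamma,\beta,\rho,1/\mu,1/\eta,1/\epsilon),\qquad\tau=\Gamma\beta^2\alpha^2.$$
*Then (1) holds for every*
$$T\ \ge\ \frac{480\,\Gamma^2(1+\sqrt{m\Gamma})\,\|f_0-t\|}{\theta\alpha}.$$

(Proof in Appendix B.) The guarantee holds at each later generation, so it also gives a form of stability. The proof separates two regimes. When the sampled gradient is reliable, the loss decreases. When it is unreliable, the Euclidean distance to the target decreases, at a rate of order $\theta$. A weighted sum of the two handles both regimes.

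**Theorem 3.** *(a) For $N\ge Cn$ there is a $(C\sqrt{n/N},\,1/N)$-round set of size $N$ with $\beta\le C\sqrt N$.*

*(b) For $n\ge3$ and every power of two $N\ge C_n$, there is a $(C_nN^{-n/(2n-2)},\,1/N)$-round set of size $N$ with $\beta\le C_n$.*

(Proof in Appendix C.)

## 6 Warped generating sets diverge

Failing to be round does not by itself prevent evolution: for instance, $Z$ might be close to an ellipsoid other than the ball. The obstruction we use is invariant under linear maps.

**Definition 3.** For $e\ne0$ such that $e^\perp$ meets $\Omega$, let $Z_e=\operatorname{conv}z(e^\perp\cap\Omega)$. The *warp* $\omega(\mathcal B)\in[0,1]$ is the largest $\omega$ such that $\omega Z\subseteq Z_e$ for some such $e$.

The set $Z_e$ is the convex hull of the vertices on the shadow boundary of $Z$ lit from direction $e$. There are finitely many such sets, so the maximum exists. For an ellipsoid, all these hulls would be flat.

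**Theorem 4.** *Let $\mu\le1/(4n)$ and $m\mu\le\omega(\mathcal B)/20$. There are $\mathcal D\in\mathfrak D(\mu)$, a unit vector $e$, and constants $c,C>0$ depending on $\mathcal B,m,\mu,\Gamma$, with the following property. For all $\alpha,\tau>0$ and $R\ge C(\alpha+\tau/\alpha)$, start from $f_0=t+Re$. With probability at least $1-C\exp(-cR/\alpha)$, every generation fixes a beneficial mutation and*
$$\|f_k-t\|\ge\tfrac12(R+c\alpha k)\qquad\text{for all }k\ge0.$$

(Proof in Appendix D.) It remains to show that a small set is always warped.

**Theorem 5.** *Every generating set of size $N$ in dimension $n\ge3$ satisfies $\omega(\mathcal B)\ge c_nN^{-n/(2n-2)}$. If $N\le n^a$, it also satisfies $\omega(\mathcal B)\ge c_a\sqrt{n/N}$.*

(Proof in Appendix E.) A small warp forces the map $hz$ to be almost additive. Additivity can be tested on three-dimensional subspaces, so no factor depending on $n$ is lost. A Hermite expansion then places $z$ near the gradient of a Euclidean norm, and a sum of $N$ step functions cannot be too near such a gradient.

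**Proof of Theorem 1.** The upper bounds follow from Theorems 2 and 3.

Conversely, suppose $(\mathcal B,m)$ evolves $\mathfrak D(\mu)$. Since $-\mathrm{Perf}(f,\mathcal D)\ge\mu\|f-t\|^2/2$, the conclusion of Theorem 4 with $R=1$ contradicts Definition 1. Hence $\omega(\mathcal B)\le20\theta$. The first bound of Theorem 5 now gives (i). For (ii), either $N>n^{2a+1}\ge n/\theta^2$, or the second bound of Theorem 5 applies with exponent $2a+1$. ∎

## 7 Discussion and conclusion

**The rate of exchange —** In high dimension, and while $m\le1/\mu$, the frontier is $m^2N\asymp n/\mu^2$. Halving the sample costs four times as many mutations. In dimension three it is $m^{4/3}N\asymp\mu^{-4/3}$. In both cases the number $mN$ of evaluations per generation is smaller with the larger sample. Redundancy pays when conditions are the scarce resource.

**No finite set is universal —** Theorem 5 gives $\omega(\mathcal B)>0$ for every generating set once $n\ge3$. Thus every fixed pair $(\mathcal B,m)$ diverges on some nondegenerate distribution. In the plane each $Z_e$ is a segment, and this obstruction disappears.

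**Scope —** The positive result assumes an exactly representable target and a diffuse distribution. Diffuseness keeps the sampled gradient away from the scale of the tolerance, where only a few extreme mutations would count as beneficial. We do not know the trade-off without this assumption. The lower bounds apply to any larger class of distributions, although we do not claim that the distributions built in Theorem 4 have polynomial $\rho$.

---

# Appendix

**Contents.** A: notation and a helper lemma. B: proof of Theorem 2. C: proof of Theorem 3. D: proof of Theorem 4. E: proof of Theorem 5.

## A Notation and a helper lemma

Write $\hat y=y/\|y\|$, $v=f-t$ and $L(f)=-\mathrm{Perf}(f,\mathcal D)$. For a sample $x_1,\dots,x_m$, put
$$Y=\sum_{j=1}^mr_jx_j,\qquad r_j=\varphi'(\langle f,x_j\rangle)-\varphi'(\langle t,x_j\rangle).$$
Then $\mathbb EY=m\nabla L$, and $r_j$ equals $\langle v,x_j\rangle$ times a factor in $[1,\Gamma]$.

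**Lemma 6.** *Let $b\in\pm\mathcal B$ and $s_0=m(\tau/\alpha+\Gamma\beta^2\alpha/2)$. If $f-\alpha b$ is beneficial, then $\langle Y,b\rangle>0$. If $\langle Y,b\rangle\ge s_0$, then $f-\alpha b$ is beneficial.*

*Proof.* By Taylor's formula, the empirical gain is $\alpha\langle Y,b\rangle/m$ minus a term in $[0,\Gamma\beta^2\alpha^2/2]$. This is the return–premium decomposition of Nock and Nielsen. ∎

The same formula shows that, when $\tau=\Gamma\beta^2\alpha^2$, one of $f\pm\alpha b$ is always neutral or beneficial.

## B Proof of Theorem 2

Set
$$\lambda=\frac\theta{30\Gamma^2},\qquad\Lambda=1+\sqrt{m\Gamma},\qquad r=\frac{\sqrt{\epsilon/\Gamma}}{4\Lambda},\qquad V(f)=\|v\|+\lambda\sqrt{mL(f)}.$$
We may assume $\Delta=\lambda/8$. Roundness gives $\beta\ge1/2$. Below, "for small $\alpha$" means for $\alpha$ below an inverse polynomial in the parameters of the theorem. In particular we assume $\alpha\beta\le r/2$.

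### B.1 The mean step

Suppose $\|v\|\ge r$, and let $f'$ be the next organism. Put $W=\sum_j\langle\hat v,x_j\rangle^2$. Then
$$\|Y\|\ge\langle Y,\hat v\rangle\ge\|v\|W.\tag2$$
By diffuseness, $Y\ne0$ almost surely, and for small $\alpha$
$$\Pr[\|Y\|<s_0/\eta]\le\rho\sqrt{s_0/(\eta r)}\le\Delta/(1+\beta).$$
When $\|Y\|\ge s_0/\eta$, Lemma 6 shows that the vectors $b$ with $f-\alpha b$ beneficial form a list as in Definition 2, with $y=\hat Y$. Therefore
$$\mathbb E[f'-f]=-\alpha(\mathbb E\hat Y+\xi),\qquad\|\xi\|\le2\Delta=\lambda/4.\tag3$$

### B.2 The potential decreases

Let $G=\mathbb EY$, $q=\mathbb EW\ge m\mu$ and $\sigma=\|v\|\sqrt q$. Since $\|x\|\le1$,
$$\sigma^2/2\le mL\le\Gamma\sigma^2/2,\qquad\mathbb E\|Y-G\|^2\le\Gamma^2\sigma^2,\qquad\mathbb EW^2\le q+q^2.$$
Also $\nabla V=\hat v+\lambda\kappa\hat G$, where $\kappa=\|G\|/(2\sqrt{mL})$. We claim that
$$\langle\nabla V,\mathbb E\hat Y+\xi\rangle\ge\lambda/4.\tag4$$

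*Case 1: $\|G\|\ge4\Gamma\sigma$.* Here $\kappa\ge2$. The inequality $\|\hat Y-\hat G\|\le2\|Y-G\|/\|G\|$ gives $\langle\mathbb E\hat Y,\hat G\rangle\ge1/2$. By (2), $\langle\mathbb E\hat Y,\hat v\rangle\ge0$. So the left side of (4) is at least
$$-\lambda/4+\lambda\kappa(1/2-\lambda/4)\ge\lambda/4.$$

*Case 2: $\|G\|<4\Gamma\sigma$.* Here $\kappa\le3\Gamma$ and $\mathbb E\|Y\|^2\le17\Gamma^2\sigma^2$. Two applications of Cauchy–Schwarz give
$$q^2\le\mathbb E\Big[\frac W{\|Y\|}\Big]\,\mathbb E[W\|Y\|]\le\mathbb E\Big[\frac W{\|Y\|}\Big]\sqrt{q+q^2}\,\sqrt{17}\,\Gamma\sigma.$$
With (2) and $q\ge\theta$, this yields
$$\langle\mathbb E\hat Y,\hat v\rangle\ge\frac q{\Gamma\sqrt{17(1+q)}}\ge\frac\theta{6\Gamma}=5\Gamma\lambda.$$
So the left side of (4) is at least $5\Gamma\lambda-\lambda/4-3\Gamma\lambda(1+\lambda/4)\ge\lambda/4$. This proves the claim.

### B.3 From drift to probability

We use the exponential drift method of Hajek (1982). Since $L\ge0$ and $\nabla^2L\preceq\Gamma I$, we have $\|\nabla L\|^2\le2\Gamma L$. Hence $V$ is $\Lambda$-Lipschitz and $\|v\|\le V\le\Lambda\|v\|$. Since $L\ge\mu\|v\|^2/2$, we also have
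$$\nabla^2V\preceq\frac{1+\Gamma\sqrt{m/\mu}}{\|v\|}\,I.$$
For small $\alpha$, (3) and (4) therefore give $\mathbb E[V(f')-V(f)]\le-\alpha\lambda/8$ whenever $\|v\|\ge r$.

Put $\zeta=\lambda/(16\alpha\beta^2\Lambda^2)$ and $\chi=\zeta\alpha\lambda/16=(\lambda/(16\beta\Lambda))^2$. We have $\zeta|V(f')-V(f)|\le\zeta\alpha\beta\Lambda\le1$. Using $\exp(s)\le1+s+s^2$ for $|s|\le1$, we get
$$\mathbb E\exp(\zeta V(f'))\le(1-\chi)\exp(\zeta V(f))\qquad\text{if }\|v\|\ge r.$$
If $\|v\|<r$, then $V(f')\le2\Lambda r$. By induction,
$$\mathbb E\exp(\zeta V(f_T))\le\exp(\zeta V(f_0)-\chi T)+\chi^{-1}\exp(2\zeta\Lambda r).$$
For the stated $T$ the first term is at most 1. Markov's inequality gives, for small $\alpha$,
$$\Pr[V(f_T)\ge4\Lambda r]\le2\chi^{-1}\exp(-2\zeta\Lambda r)\le\epsilon.$$
Finally, $V<4\Lambda r$ implies $L\le\Gamma\|v\|^2/2\le\epsilon$. ∎

## C Proof of Theorem 3

It suffices to arrange, for some $\Delta'\le1/2$ and all unit $y$, that:

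1. $\|z(y)-y\|\le\Delta'$;
2. the *band* $\{i:|\langle b_i,y\rangle|\le1/N\}$ has at most $\Delta'N$ elements;
3. every signed sum over a subset of the band has norm at most $\Delta'N$.

Indeed, a list $M$ as in Definition 2 then has between $(1-\Delta')N$ and $N$ elements, and its sum is within $2\Delta'N$ of $Ny$. So $\mathcal B$ is $(6\Delta',1/N)$-round.

We use the packing lemma (Haussler, 1995; Matoušek, 1999, Chapter 5). A set system of VC dimension at most $n$ on $N$ points has a net of Hamming radius $k$ and size at most $(CN/k)^n$. If the system has $O(j^d)$ traces on every $j$ points, with $d>1$ fixed, the size is $O((N/k)^d)$.

### C.1 Part (a)

Take independent $b_i\sim\mathcal N(0,\frac\pi2I)$, so that $\mathbb Ez(y)=y$. Let $B_S$ be the matrix with columns $b_i$, $i\in S$. Let $\Xi$ be the least number such that
$$\|B_S\|_{\rm op}\le\Xi\sqrt{k\log(3N/k)}\qquad\text{whenever }|S|\le k\text{ and }n\le k\le N.$$
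An $n\times k$ standard Gaussian matrix has norm above $\sqrt n+\sqrt k+s$ with probability at most $\exp(-s^2/2)$. A union bound gives $\mathbb E\Xi=O(1)$.

By symmetrization, with independent random signs $\varepsilon_i$,
$$\mathbb E\sup_y\|z(y)-y\|\le\frac2N\,\mathbb E\sup_y\Big\|\sum_i\varepsilon_i\operatorname{sign}(\langle b_i,y\rangle)b_i\Big\|.$$
Condition on $\mathcal B$, and chain the sign vectors through nets of radii $N2^{-j}\ge n$.

At level $j$ there are at most $(C2^j)^n$ links, each supported on a set $S$ of size at most $2N2^{-j}$. The norm of the random sum attached to a link has mean at most $2\sqrt n\|B_S\|_{\rm op}$. By Talagrand's concentration inequality for convex Lipschitz functions, it is subgaussian about its mean at scale $O(\|B_S\|_{\rm op})$. So level $j$ contributes $O(\Xi\sqrt{nN}\,2^{-j/2}(j+1))$.

The remainder is supported on fewer than $2n$ indices and contributes $O(\Xi n\sqrt{\log(3N/n)})$. Summing gives $\mathbb E\sup_y\|z(y)-y\|=O(\sqrt{n/N})$.

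For a class of VC dimension $O(n)$, the Vapnik–Chervonenkis relative deviation inequality says that, with probability at least $0.9$, each set of probability $p$ contains at most $2pN+O(n\log(3N/n))$ sample points. Bands have probability at most $1/N$, so each contains $O(n\log(3N/n))$ points. Its signed sums then have norm $O(\Xi n\log^{3/2}(3N/n))=O(\Xi\sqrt{nN})$.

By Markov's inequality, with positive probability properties 1–3 hold with $\Delta'=O(\sqrt{n/N})$, and $\beta=O(\sqrt N)$.

### C.2 Part (b)

Constants here depend on $n$. Put $d=n-1\ge2$. Let $\mathcal F$ consist of the functions
$$u\mapsto\operatorname{sign}(\langle u,y\rangle)\,u_l,\qquad u\mapsto\mathbf 1\{|\langle u,y\rangle|\le1/N\}$$
on the unit sphere, for unit $y$ and $l\le n$.

Hemispheres, and bands of a fixed width, have $O(j^d)$ traces on $j$ points. So on any $K$ points, chaining writes each member of $\mathcal F$ as a sum of links, one for each dyadic scale $k\le K$. At scale $k$ there are $O((K/k)^d)$ links, each of Euclidean norm $O(\sqrt k)$.

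The theorem of Lovett and Meka (2015) states the following. Let $w_j\in\mathbb R^K$ and $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le K/16$. Then any point of $[-1,1]^K$ can be moved to one with at least half its coordinates in $\{\pm1\}$, changing its inner product with each $w_j$ by at most $c_j\|w_j\|$.

Put $k_0=C_1K^{1-1/d}$. Give $c_j=0$ to the all-ones vector and to the links with $k\ge k_0$. Give $c_j=4\sqrt{(d+1)\log(k_0/k)}$ to the other links. The sum in the hypothesis is $1+O((K/k_0)^d)$, which is at most $K/16$ for $C_1$ large and $K\ge32$. The change on each member of $\mathcal F$ is $O(\sqrt{k_0})$.

Start from the origin, repeat on the coordinates that remain fractional, and round the last $O(1)$ of them while keeping the sum zero. For even $K$, this splits the points into equal halves with discrepancy $O(K^{1/2-1/(2d)})$ on $\mathcal F$.

Now take a uniform sample from the sphere whose size is a very large power of two, and halve it until $N$ points $u_i$ remain. By the uniform law of large numbers and a geometric sum, all averages of $\mathcal F$ are within $O(N^{-1/2-1/(2d)})$ of their integrals. The vectors $b_i=u_i/\mathbb E|u_1|$, where $u_1$ in the expectation denotes one coordinate of a uniform unit vector, satisfy properties 1–3 with $\Delta'=O(N^{-n/(2n-2)})$. ∎

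## D Proof of Theorem 4

Let $\omega=\omega(\mathcal B)$, and choose a unit $e$ with $\omega Z\subseteq Z_e$. We build a ranked list of conditions in which the highest-ranked member of a sample determines the beneficial mutants.

### D.1 Directions and masses

Choose $y_0\in\Omega$ near $0.9e$. Choose $y_1,\dots,y_{n-1}\in e^\perp\cap\Omega$ near $0.9$ times an orthonormal basis of $e^\perp$. Then $\sum_{i=0}^{n-1}y_iy_i^\top\succeq\frac34I$. In increasing order of rank, the list is
$$y_1,-y_1,\ \dots,\ y_{n-1},-y_{n-1},\qquad a_1,\dots,a_l,\qquad y_0.$$
The vectors $a_i\in e^\perp\cap\Omega$ have norm $0.9$ and are chosen below. Denote the entries of the list by $w_1,w_2,\dots$.

Give mass $2\mu$ to $y_0$ and to each pair $\pm y_i$. Give the remaining mass to the block of the $a_i$. If $F_j$ is the total mass of the first $j$ entries, the highest rank in a sample is $j$ with probability
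$$p_j=F_j^m-F_{j-1}^m.$$
By dividing the mass of a block suitably, we can make its $p_j$ any nonnegative numbers with the prescribed sum.

Make the two values within each pair equal. Since $z$ is odd on $\Omega$, the pairs then contribute nothing to $\sum_jp_jz(w_j)$. The top entry has $p_{\rm top}\le2m\mu\le\omega/10$. The block of the $a_i$ has total
$$p=(1-2\mu)^m-(2(n-1)\mu)^m\ge1-\tfrac1{10}-\tfrac12=\tfrac25.$$
Choose $s>0$ with $se\in(\omega/10)Z$. Then
$$-\frac{se+p_{\rm top}z(y_0)}p\in\frac\omega2Z\subseteq Z_e.$$
By the definition of $Z_e$, we can choose the $a_i$ and their masses so that
$$\sum_jp_jz(w_j)=-se.\tag5$$

### D.2 Enforcing the ranking

Choose $\kappa_0>0$ and a neighborhood of each $w_j$ inside the unit ball, on which every $\langle x,b_i\rangle$ keeps its sign and has absolute value at least $\kappa_0$.

Put $\gamma_{\rm top}=\langle y_0,e\rangle$. Going down the list, move each other entry to $w_j+\gamma_je$, within its neighborhood, so that
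$$0<\gamma_{j-1}\le\frac{\kappa_0\gamma_j}{8\Gamma m\beta}.$$
Spread the mass of each entry uniformly over a small ball around its new position. This defines $\mathcal D$. It has a bounded density, and $\mathbb E[xx^\top]\succeq\mu I$ if the moves and the balls are small enough.

For small enough balls there is a circular cone $\mathcal C$ around $e$ such that
$$\gamma_j/2\le\langle\hat v,x\rangle\le2\gamma_j$$
for all $v\in\mathcal C$ and all $x$ in the $j$th ball. Suppose $v\in\mathcal C$ and the highest rank in the sample is $j$. For $b\in\pm\mathcal B$ with $\langle w_j,b\rangle>0$, and with $\gamma_0=0$,
$$\langle Y,b\rangle\ge\|v\|\big(\kappa_0\gamma_j/2-2\Gamma m\beta\gamma_{j-1}\big)\ge\|v\|\kappa_0\gamma_1/4.$$
If $\|v\|\ge R/2$ and $C$ is large, this exceeds $s_0$. By Lemma 6, the beneficial mutants are then exactly the $f-\alpha b$ with $\langle w_j,b\rangle>0$. Their mean step is $-\alpha z(w_j)$.

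### D.3 Escape

While $v\in\mathcal C$ and $\|v\|\ge R/2$, the organism therefore follows a random walk with independent, identically distributed steps. The steps have norm at most $\alpha\beta$, and by (5) their mean is $\alpha se$.

Choose $c'\le1/2$ such that the ball of radius $c'$ around $e$ lies in $\mathcal C$. By Hoeffding's inequality in each coordinate, the probability that the walk deviates from $(R+\alpha sk)e$ by more than $c'(R+\alpha sk)$ at some time $k$ is at most
$$\sum_{k\ge1}2n\exp\Big(-c''\frac{(R/\alpha+sk)^2}k\Big)\le C\exp(-cR/\alpha).$$
Outside this event the organism never leaves the region, and the conclusion follows. ∎

## E Proof of Theorem 5

Write $\omega=\omega(\mathcal B)$ and $J(x)=h(x)z(x)$. We may assume $\omega\le1/2$. Planes are two-dimensional linear subspaces. Constants in $O(\cdot)$ are absolute throughout this section.

### E.1 Passing to three dimensions

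**Lemma 7.** *Let $P$ be a plane meeting $\Omega$, and let $E\supset P$ be a three-dimensional subspace. There is $u\in E$ with $h(u)=1$ and $|\langle u,z(x)\rangle|\le4\omega$ for all $x\in P\cap\Omega$.*

*Proof.* Let $e\ne0$ be orthogonal to $P$. Comparing the support functions of $Z_e$ and $Z$ gives a vector $u_e$ with $h(u_e)=1$ and $|\langle u_e,z(x)\rangle|\le\omega$ on $e^\perp\cap\Omega$. For such $x$,
$$h(x-u_e)\ge\langle z(x),x-u_e\rangle\ge h(x)-\omega\ge1-h(x-u_e)-\omega.$$
So $u_e$ is at $h$-distance at least $1/4$ from $e^\perp$. Equivalently,
$$4|\langle u_e,e\rangle|\ge\max\{\langle w,e\rangle:h(w)\le1\}.$$

Let $K=\{u:|\langle u,z(x)\rangle|\le4\omega\text{ for all }x\in P\cap\Omega\}$. It contains every $\pm4u_e$. The support function of the polyhedron $K+P$ therefore dominates that of $\{h\le1\}$ on $P^\perp$, and it is infinite elsewhere. Hence $K+P\supseteq\{h\le1\}$.

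Take $w\in E$ with $h(w)=\operatorname{dist}_h(w,P)=1$. Write $w=u+p$ with $u\in K$ and $p\in P$. Then $u\in E$ and $h(u)\ge1$. Rescale $u$. ∎

### E.2 Almost flat shadows make $J$ almost linear

**Lemma 8.** *Let $h$ be a polyhedral norm on $\mathbb R^3$ with gradient $z$ on the complement $\Omega$ of finitely many planes. Suppose that every plane $P$ meeting $\Omega$ has a vector $u$ with $h(u)=1$ and $|\langle u,z(x)\rangle|\le\delta$ on $P\cap\Omega$. Then there is a matrix $A$ such that*
$$|\langle h(x)z(x)-Ax,w\rangle|\le O(\delta)\,h(x)h(w)\qquad(x\in\Omega,\ w\in\mathbb R^3).$$

*Proof.* The statement is invariant under linear changes of coordinates. Taking $A=0$ settles every $\delta$ above an absolute constant, so assume $\delta$ is small.

*Step 1: a rough approximation.* The hypothesis gives $h(x+su)\ge h(x)-\delta|s|$ for $x\in P$. Consider a sequence of such norms in John position with $\delta\to0$. Any limit admits a projection of norm one onto every plane. By Kakutani's theorem (1939), a three-dimensional norm with this property is Euclidean.

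Gradients of convex functions converge uniformly on compact sets where the limit is $C^1$. So, after a change of coordinates, we may assume that $\|z(x)-\hat x\|$ is below any chosen absolute constant on $\Omega$. The hypothesis then gives
$$\det(z(x),z(x'),z(x''))=O(\delta)\quad\text{for linearly dependent }x,x',x''\in\Omega.\tag6$$

*Step 2: one chart.* Rotate so that the canonical vectors $e_1,e_2,e_3$ and $e_1-e_2$ lie in $\Omega$. By (6),
$$z(e_1-e_2)=p_1z(e_1)-p_2z(e_2)+O(\delta),$$
with $p_1,p_2$ near $1/\sqrt2$. Put $w_1=p_1z(e_1)$, $w_2=p_2z(e_2)$ and $w_3=z(e_3)$. For $(s_1,s_2,1)\in\Omega$ with $|s_1|,|s_2|\le2$, write $z(s_1,s_2,1)$ as a multiple of $S_1w_1+S_2w_2+w_3$. The functions $S_1,S_2$ are bounded, and the multiplier is bounded above and away from zero.

Apply (6) with $x=e_2$, with $x=e_1$, and with $x=e_1-e_2$. It shows that, up to $O(\delta)$:

- $S_1$ is a function $F_1$ of $s_1$ alone;
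- $S_2$ is a function $F_2$ of $s_2$ alone;
- $S_1+S_2$ is a function $F_3$ of $s_1+s_2$ alone.

Every line in these three directions has only finitely many points outside $\Omega$. We may take the $F_i$ piecewise constant, with $F_1(0)=F_2(0)=0$. Thus
$$F_1(s_1)+F_2(s_2)=F_3(s_1+s_2)+O(\delta),$$
with finitely many exceptions on each horizontal or vertical line. For $|s|\le1$, it follows that
$$\begin{aligned}F_1(s)&=\int_0^1\big(F_3(s+r)-F_3(r)\big)\,dr+O(\delta)\\&=\int_0^s\big(F_3(r+1)-F_3(r)\big)\,dr+O(\delta)=sF_2(1)+O(\delta).\end{aligned}$$
By symmetry, $F_2(s)=sF_1(1)+O(\delta)=sF_2(1)+O(\delta)$.

Let $Q$ be the matrix with columns $F_2(1)w_1$, $F_2(1)w_2$, $w_3$. By Step 1 it is close to $I$. We have shown that $z(x)$ makes an angle $O(\delta)$ with $Qx$ for all $x\in\Omega$ in the cone $|x_1|,|x_2|\le x_3$.

*Step 3: the whole sphere.* Given a unit $x\in\Omega$, choose two planes $P,P'$ through $x$ whose angle is bounded below, and which both pass through a fixed small cap around $e_3$. Each contains two well-separated directions of $\Omega$ inside the cone. By (6), $z(x)$ is within $O(\delta)$ of both $QP$ and $QP'$, hence of the line through $Qx$. Since $h(x)=\langle z(x),x\rangle$,
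$$\nabla\log h(x)=\frac{Qx}{\langle Qx,x\rangle}+O(\delta)\qquad(x\in\Omega,\ \|x\|=1).$$

*Step 4: symmetry.* Split $Q=Q_++Q_-$ into its symmetric and antisymmetric parts. On the sphere,
$$\nabla\Big(\log h(x)-\tfrac12\log\langle Q_+x,x\rangle\Big)=\frac{Q_-x}{\langle Q_+x,x\rangle}+O(\delta).$$
Integrate along a great circle $x(r)=y\cos r+y'\sin r$ that meets $\Omega$. The left side integrates to zero, while $\langle Q_-x,\dot x\rangle=\langle Q_-y,y'\rangle$ is constant. Hence $Q_-=O(\delta)$.

It follows that $h(x)^2=c(1+O(\delta))\langle Q_+x,x\rangle$ for some $c$ near 1. Therefore $hz=h^2\nabla\log h=cQ_+x+O(\delta)$ on the sphere. Homogeneity finishes the proof. ∎

### E.3 Comparison with a Euclidean norm

Replacing $\mathcal B$ by $T\mathcal B$, with $T$ invertible, replaces $Z$ by $TZ$ and the family of sets $Z_e$ by their images under $T$. So the warp is unchanged. By Lewis's theorem (1978), we can choose $T$ so that
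$$h(x)=\sum_ic_i|\langle u_i,x\rangle|,\qquad\|u_i\|=1,\qquad c_i>0,\qquad\sum_ic_iu_iu_i^\top=I/\sqrt n.$$
Then $\sum_ic_i=\sqrt n$. Cauchy–Schwarz gives $h(x)\le\|x\|$, and so $\|z\|\le1$.

Apply Lemmas 7 and 8 in a three-dimensional subspace containing $x$, $x'$ and an arbitrary test vector. Whenever $x,x',x+x'\in\Omega$, we obtain
$$\|J(x+x')-J(x)-J(x')\|\le O(\omega)(\|x\|+\|x'\|).\tag7$$

Let $X$ be a standard Gaussian vector. Define
$$A=\mathbb E[J(X)X^\top],\qquad h_A(x)=\sqrt{\langle Ax,x\rangle},\qquad z_A(x)=Ax/h_A(x).$$

**Lemma 9.** *The matrix $A$ is symmetric, $I/4\preceq A\preceq2I$, and $\mathbb E\|z(X)-z_A(X)\|^2=O(\omega^2)$.*

*Proof.* Let $\Pi_i$ be the orthogonal projection onto $u_i^\perp$. Gaussian integration by parts, including the jumps of $z$, gives
$$A=\mathbb E[zz^\top]+\sqrt{2/\pi}\,\sum_ic_i\,\mathbb E[h(\Pi_iX)]\,u_iu_i^\top.$$
We have $\mathbb Eh(X)=\sqrt{2n/\pi}$. The triangle inequality and Jensen's inequality give
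$$\sqrt{2/\pi}\,(\sqrt n-1)\le\mathbb Eh(\Pi_iX)\le\sqrt{2n/\pi}.$$
Thus $\frac2\pi(1-n^{-1/2})I\preceq A\preceq(1+\frac2\pi)I$. This gives the stated bounds for $n\ge3$.

Expand the odd map $J$ into Hermite components $J_1+J_3+\cdots$, where $J_1(x)=Ax$. For an independent copy $X'$ of $X$,
$$\mathbb E\Big\|J\Big(\frac{X+X'}{\sqrt2}\Big)-\frac{J(X)+J(X')}{\sqrt2}\Big\|^2=\sum_{k\text{ odd}}\big(2-2^{(3-k)/2}\big)\,\mathbb E\|J_k\|^2.$$
The coefficient is zero for $k=1$ and at least 1 for $k\ge3$. Put $H(x)=J(x)-Ax$. By (7) and homogeneity, $\mathbb E\|H(X)\|^2=O(\omega^2n)$. Since $\|X\|$ and $\hat X$ are independent, $\mathbb E\|H(\hat X)\|^2=O(\omega^2)$.

Finally, $h^2-h_A^2=\langle H(x),x\rangle$ and $h_A\ge\|x\|/2$, so $|h-h_A|\le2\|H\|$. Therefore
$$\|z(x)-z_A(x)\|=\frac{\|H+(h_A-h)z\|}{h_A}\le6\|H(\hat x)\|.\qquad∎$$

### E.4 A finite sum cannot be too close

This step is an energy argument of the kind used for discrepancy on the sphere. Let $\xi=A^{1/2}X$. Define two measures on the sphere:
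$$\nu=\sum_ic_i\delta_{u_i},\qquad\nu_A(S)=\sqrt{\pi/2}\;\mathbb E\big[\|\xi\|\mathbf 1\{\hat\xi\in S\}\big].$$
Then $z(x)$ and $z_A(x)$ are the integrals of $\operatorname{sign}(\langle u,x\rangle)u$ against $\nu$ and $\nu_A$.

For unit $u,u'$, Sheppard's formula states that
$$\mathbb E[\operatorname{sign}\langle u,X\rangle\operatorname{sign}\langle u',X\rangle]=\tfrac2\pi\arcsin\langle u,u'\rangle.$$
Also $\frac2\pi s\arcsin s=\sum_{k\ge1}a_ks^{2k}$ on $[-1,1]$, with $a_k\ge ck^{-3/2}$. Writing $M_k(\nu)=\int u^{\otimes2k}d\nu$, we get
$$\mathbb E\|z(X)-z_A(X)\|^2=\sum_{k\ge1}a_k\,\|M_k(\nu)-M_k(\nu_A)\|^2.\tag8$$

The moments of the finite measure stay large:
$$\|M_k(\nu)\|^2=\sum_{i,j}c_ic_j\langle u_i,u_j\rangle^{2k}\ge\sum_ic_i^2\ge n/N.$$
Those of $\nu_A$ decay. Put $\psi_k=\max_{\|w\|=1}\mathbb E\langle\hat\xi,w\rangle^{2k}$, which is nonincreasing in $k$. Since $\|\xi\|\le\sqrt2\|X\|$ and $\|X\|$ is independent of $\hat\xi$,
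$$\|M_k(\nu_A)\|^2\le\pi n\psi_k.$$
Suppose $\psi_{k_0}\le1/(4\pi N)$. Then every term of (8) with $k\ge k_0$ is at least $a_kn/(4N)$. By Lemma 9,
$$\omega^2\ge c\,\frac nN\,k_0^{-1/2}.\tag9$$
We choose $k_0$ in two ways.

*Fixed dimension.* Since $I/4\preceq A\preceq2I$, the direction $\hat\xi$ has density at most $C_n$ on the sphere. So $\psi_k\le C_n'k^{-(n-1)/2}$, and we may take $k_0=\lceil C_n''N^{2/(n-1)}\rceil$. Then (9) gives $\omega\ge c_nN^{-n/(2n-2)}$.

*High dimension.* The same bounds on $A$ give $\langle\hat\xi,w\rangle^2\le8\langle\hat X,w'\rangle^2$, where $w'$ is the direction of $A^{1/2}w$. Since $\mathbb E\langle\hat X,w'\rangle^{2k}\le(2k/n)^k$, we get $\psi_k\le(16k/n)^k$. If $N\le n^a$ and $n$ is large in terms of $a$, we may take $k_0=\lceil a\rceil+1$. Then (9) gives $\omega\ge c_a\sqrt{n/N}$. Only finitely many pairs $(n,N)$ remain, and the first bound covers them after decreasing $c_a$. ∎
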